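# A Short Proof of Virus Eradication over Slowly Varying SIS Networks with an Infrastructure Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gracy, Wang, Paré and Uribe (2023) study competing viruses on a contact network coupled to shared resources. Their main theorem says that a virus dies out exponentially fast if its linearized system matrices are bounded, have spectral radii uniformly below one, and vary slowly enough. We give a short, self-contained proof that uses a single nonnegative resolvent as a weight. It yields an explicit decay rate and covers every speed of variation allowed by the original bound. Like the original proof, it needs nonnegative rates, a sampling step that keeps the matrices nonnegative, and a nonnegative trajectory. We derive the last property from conditions on the initial state, the step size and the capacity of the resources. The capacity condition is the original one when flows between resources are balanced. For unbalanced flows, an example shows that the original assumptions need a correction.

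**Keywords:** epidemic processes, time-varying graphs, infrastructure network, positive systems

## 1. Introduction

Deciding whether an outbreak will die out is a basic task of mathematical epidemiology (Hethcote, 2000; Nowzari et al., 2016). The task is harder when several strains compete for hosts, when contacts change from day to day, and when pathogens also travel through water or other shared resources. Cui et al. (2022) analyzed a discrete-time susceptible-infected-water-susceptible (SIWS) model with several viruses and resources. Gracy et al. (2023) included flows between resources and gave three criteria for exponential eradication. The main one, their Theorem 3, concerns heterogeneous spread over slowly varying directed graphs.

Their proof follows Paré et al. (2020), and through them Desoer (1970) and Rugh (1996). It bounds all powers of each frozen system matrix by a contour integral and solves a Lyapunov equation at each instant. It then controls the change of the solution through a second Lyapunov equation, and finally estimates the nonlinear terms.

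The last stage can be avoided by comparing the epidemic with its linearization, a standard device for susceptible-infected-susceptible (SIS) models (Ahn and Hassibi, 2013; Dung and Ly, 2026). One may then quote a theorem on slowly varying linear systems, either Desoer's or one obtained by the freezing method (Medina and Gil', 2004; see also Hill and Ilchmann, 2009). This is the shortest earlier route we know, but it leaves the work inside the quoted theorem. That work consists of a uniform bound on all powers of the frozen matrices, followed by a Lyapunov-equation or variation-of-constants estimate.

We show that neither step is needed here. If $M\ge 0$ and $\rho(M)<p$, then $R=(I-M/p)^{-1}$ satisfies $R\ge I$ and $RM\le pR$. The resolvent identity gives the exact change in $R$ when $M$ changes, and the theorem follows from these facts. The ingredients are classical. For positive resolvents in time-invariant stability theory, see Glück and Mironchenko (2021, Theorem 3.3 and the proof of Proposition 3.10). Our bound on $\|R\|$ is that of Kato (1960), which Gracy et al. also use. The plan of updating a frozen Lyapunov function at each step is the one in Desoer (1970). What we add is the use of the resolvent itself as the moving weight, which we have not found in the literature on this problem.

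The paper contains the following.

- For nonnegative trajectories, and under a sign and step-size condition (Assumption 1), we prove:
  1. the criteria for fixed graphs and for symmetric system matrices (Theorems 1 and 2); and
  2. the criterion for slowly varying directed graphs, including the whole explicit range of Gracy et al. (Theorem 3 and Remark 2).
- We prove that trajectories stay nonnegative under Assumptions 1–3 (Lemma 2). With unbalanced resource flows, the assumptions printed in Gracy et al. (2023) guarantee neither this nor eradication (Example 2).

**Notations:** We write $[n]=\{1,\dots,n\}$. Inequalities between vectors or matrices are entrywise. The spectral radius is $\rho(\cdot)$, and $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. We use freely that $0\le u\le v$ implies $\|u\|\le\|v\|$.

## 2. Problem Formulation

There are $m$ viruses, $n$ individuals and $q$ resource nodes. Put $N=n+q$. Let $x_i^r(k)$ be the infection level of individual $i$ with virus $r$ at time $k$, and let $w_j^r(k)$ be the concentration of that virus in resource $j$. Write $s_i=\sum_{r=1}^m x_i^r$. With sampling step $h>0$, the model is

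$$
x_i^r(k+1)=(1-h\delta_i^r)\,x_i^r+h(1-s_i)\Big(\sum_{j=1}^n\beta_{ij}^r x_j^r+\sum_{j=1}^q\beta_{ij}^{wr}w_j^r\Big), \tag{1}
$$

$$
w_j^r(k+1)=(1-hd_j^r)\,w_j^r+h\sum_{\ell=1}^q\alpha_{\ell j}^r w_\ell^r+h\sum_{i=1}^n c_{ji}^{wr}x_i^r. \tag{2}
$$

The right-hand sides are evaluated at time $k$, and every rate may depend on $k$. Here $\delta_i^r$ is a healing rate, $\beta_{ij}^r$ and $\beta_{ij}^{wr}$ are infection rates, and $c_{ji}^{wr}$ is a contamination rate. The flow rate from resource $\ell$ to resource $j$ is $\alpha_{\ell j}^r$. Self-flows cancel, so we set $\alpha_{jj}^r=0$. The total removal rate $d_j^r=\delta_j^{wr}+\sum_\ell\alpha_{j\ell}^r$ is the decay rate plus the outflow.

Stack $x^r$ and $w^r$ into $z^r\in\mathbb R^N$, and define

$$
B_f^r=\begin{bmatrix}[\beta_{ij}^r]&[\beta_{ij}^{wr}]\\ [c_{ji}^{wr}]&[\alpha_{\ell j}^r]^\top\end{bmatrix},\qquad
D_f^r=\operatorname{diag}(\delta_1^r,\dots,\delta_n^r,d_1^r,\dots,d_q^r),
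$$

$$
M_f^r=I-hD_f^r+hB_f^r,\qquad S=\operatorname{diag}(s_1,\dots,s_n,0,\dots,0).
$$

Then (1)–(2) become

$$
z^r(k+1)=M_f^r(k)z^r(k)-hS(k)B_f^r(k)z^r(k). \tag{3}
$$

Fix ceilings $w_{\max}^r>0$ and let $\mathcal D^r=[0,1]^n\times[0,w_{\max}^r]^q$. The following assumptions refer to all indices and all times.

**Assumption 1.** All rates are nonnegative, $h\delta_i^r\le1$, and $hd_j^r\le 1$.

**Assumption 2.** $z^r(0)\in\mathcal D^r$ and $s_i(0)\le1$.

**Assumption 3.** The rates satisfy

$$
h\sum_{r=1}^m\Big(\sum_{j=1}^n\beta_{ij}^r+w_{\max}^r\sum_{j=1}^q\beta_{ij}^{wr}\Big)\le1, \tag{4}
$$

$$
\sum_{i=1}^n c_{ji}^{wr}+w_{\max}^r\sum_{\ell=1}^q\alpha_{\ell j}^r\le d_j^r\,w_{\max}^r. \tag{5}
$$

A trajectory is *nonnegative* if $z^r(k)\ge0$ for all $r$ and $k$. The eradicated state $z^r=0$ is *exponentially stable with domain of attraction $\mathcal D^r$* if there are constants $\Gamma$ and $\gamma<1$ such that every trajectory starting as in Assumption 2 satisfies

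$$
\|z^r(k)\|\le\Gamma\gamma^{k-k_0}\|z^r(k_0)\|,\qquad k\ge k_0\ge0. \tag{6}
$$

**Lemma 1.** Under Assumption 1, $M_f^r(k)\ge0$, and every nonnegative trajectory satisfies

$$
0\le z^r(k+1)\le M_f^r(k)z^r(k). \tag{7}
$$

*Proof:* Both $I-hD_f^r$ and $B_f^r$ are nonnegative, and so is the term subtracted in (3). $\square$

**Lemma 2.** Under Assumptions 1–3, $z^r(k)\in\mathcal D^r$ and $s_i(k)\le1$ for all $r$, $i$ and $k$. In particular, the trajectory is nonnegative.

*Proof:* Suppose the claim holds at time $k$. Then every term in (1) and (2) is nonnegative. Summing (1) over $r$ and using (4) gives $s_i(k+1)\le s_i+(1-s_i)=1$. By (2) and (5), $w_j^r(k+1)\le(1-hd_j^r)w_{\max}^r+hd_j^rw_{\max}^r=w_{\max}^r$. $\square$

**Remark 1.** Assumptions 1–3 correspond to Assumptions 1 and 6–8 of Gracy et al. (2023), without their strict positivity requirements. Two points need comment.

First, they use their step-size condition in the form $I-hD_f^r\ge0$, and Assumption 1 states it in that form. When the resource decay and flow rates are constant, as in their equations, invariance of $\mathcal D^r$ forces $hd_j^r\le1$. To see this, start with only $w_j^r$ nonzero.

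Second, in place of (5) they assume $\sum_i c_{ji}^{wr}\le\delta_j^{wr}w_{\max}^r$. This is exactly (5) when the flows are balanced, meaning $\sum_\ell\alpha_{\ell j}^r=\sum_\ell\alpha_{j\ell}^r$ for each $j$. They quote invariance of $\mathcal D^r$ (their Lemma 3) from Cui et al. (2022), whose model has no such flows. For unbalanced flows, invariance and eradication can both fail (Example 2).

We therefore prove each estimate for *all nonnegative trajectories under Assumption 1 alone*. This covers every case in which their invariance lemma holds, whether or not (5) does.

## 3. Exponential Eradication: Time-Invariant Case

For constant rates, Lemma 1 is all that is needed.

**Theorem 1.** Let Assumption 1 hold with constant rates, and let $\rho(M_f^r)<\gamma<1$. Then there is a $\Gamma$ such that every nonnegative trajectory satisfies (6). If Assumption 3 also holds, the eradicated state of virus $r$ is exponentially stable with domain of attraction $\mathcal D^r$.

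*Proof:* Iterating (7) gives $0\le z^r(k)\le(M_f^r)^{k-k_0}z^r(k_0)$. Take $\Gamma=\sup_{j\ge0}\|(M_f^r/\gamma)^j\|$, which is finite because these powers tend to zero. The last assertion follows from Lemma 2. $\square$

## 4. Exponential Eradication: Time-Varying Case

### 4.1 Symmetric spread

Homogeneous rates, symmetric contacts and symmetric individual–resource interactions make $M_f^r(k)$ symmetric, provided the flows between resources are symmetric too. This symmetry is the property used in Theorem 2 of Gracy et al. (2023), so we take it as the hypothesis.

**Theorem 2.** Let Assumption 1 hold. Suppose every $M_f^r(k)$ is symmetric and $\gamma:=\sup_k\rho(M_f^r(k))<1$. Then every nonnegative trajectory satisfies (6) with $\Gamma=1$. If Assumption 3 also holds, the eradicated state of virus $r$ is exponentially stable with domain of attraction $\mathcal D^r$.

*Proof:* Symmetry gives $\|M_f^r(k)\|=\rho(M_f^r(k))\le\gamma$. Take norms in (7), and use Lemma 2 for the last assertion. $\square$

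### 4.2 Heterogeneous spread over directed networks

We now come to the main theorem.

**Theorem 3.** Let Assumption 1 hold and fix $r\in[m]$. Suppose that, for all $k\ge0$,

- i) $\rho(M_f^r(k))\le\alpha_1<1$;
- ii) $\|M_f^r(k)\|\le L$; and
- iii) $\|M_f^r(k+1)-M_f^r(k)\|\le\kappa$.

Set

$$
\mu=\frac{1-\alpha_1}{2},\qquad p=1-\mu,\qquad K=\frac{p\,(p+L)^{N-1}}{\mu^N}.
$$

Then every nonnegative trajectory satisfies

$$
\|z^r(k)\|\le K\,(p+K\kappa)^{k-k_0}\,\|z^r(k_0)\|,\qquad k\ge k_0\ge0. \tag{8}
$$

The decay is exponential when $\kappa<\mu/K$. If in that case Assumption 3 also holds, the eradicated state of virus $r$ is exponentially stable with domain of attraction $\mathcal D^r$.

*Proof:* Write $M_k=M_f^r(k)$ and $z_k=z^r(k)$. Since $\rho(M_k)<p$, we may define

$$
R_k=p\,(pI-M_k)^{-1}=\sum_{j\ge0}(M_k/p)^j.
$$

*Step 1: Bounds on the weight.* As $M_k\ge0$, the series gives $R_k\ge I$ and $R_kM_k=p(R_k-I)\le pR_k$. The $N$ singular values of $pI-M_k$ are at most $p+L$, and their product is $|\det(pI-M_k)|\ge(p-\alpha_1)^N=\mu^N$. The smallest is therefore at least $\mu^N/(p+L)^{N-1}$, so $\|R_k\|\le K$.

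*Step 2: Decay of the weighted state.* By (7), $0\le R_kz_{k+1}\le R_kM_kz_k\le pR_kz_k$. Combining this with the resolvent identity

$$
R_{k+1}=\big(I+p^{-1}R_{k+1}(M_{k+1}-M_k)\big)R_k
$$

gives

$$
\|R_{k+1}z_{k+1}\|\le(1+K\kappa/p)\,\|R_kz_{k+1}\|\le(p+K\kappa)\,\|R_kz_k\|. \tag{9}
$$

Iterate (9) and use $\|z_k\|\le\|R_kz_k\|\le K\|z_k\|$ to obtain (8). Finally, $p+K\kappa<1$ exactly when $\kappa<\mu/K$, and Lemma 2 gives the last assertion. $\square$

**Remark 2.** The constants $p$ and $K$ are the $p_1$ and $m_1$ of Gracy et al. (2023), whose proof requires

$$
\kappa<\kappa_0:=\frac{(1-p^2)^2}{2K^4L}.
$$

All such $\kappa$ are covered here. If $L<1$, then (7) gives $\|z^r(k+1)\|\le L\|z^r(k)\|$, whatever $\kappa$ is. If $L\ge1$, then $(1-p^2)^2\le4\mu^2\le2\mu$, and so $\kappa_0\le\mu/K^4$. Since $K\ge1$, our threshold $\mu/K$ is at least as large, and in fact at least $K^3\kappa_0$.

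For fixed $N$ and $L$, as $\alpha_1\to1$, our threshold has order $(1-\alpha_1)^{N+1}$, while $\kappa_0$ has order $(1-\alpha_1)^{4N+2}$. We do not claim that ours is optimal.

**Remark 3.** Inequality (9) involves only the current increment $\|M_{k+1}-M_k\|$. By the inequality of arithmetic and geometric means, (8) thus holds for $k>k_0$ with $\kappa$ replaced by the average increment between $k_0$ and $k$. For averaged conditions on general linear systems, see Solo (1994).

## 5. Numerical Analysis

Both examples can be checked by hand. In each, $h=1$ and $w_{\max}^r=1$. A second virus has zero initial state, zero infection rates $\beta$ and $\beta^w$, and otherwise the same rates as the first. It plays no role, so we drop the virus index.

**Example 1 (the two thresholds).** Let $n=q=1$, $\delta_1=\delta_1^w=3/4$ and $\beta_{11}=0$. Let $\beta_{11}^w=b(k)\in[1/12,1]$ and $c_{11}^w=c(k)=1/(16b(k))$. Assumptions 1 and 3 hold, and

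$$
M_f(k)=\begin{bmatrix}1/4&b(k)\\ c(k)&1/4\end{bmatrix},\qquad\rho(M_f(k))=\tfrac12,\qquad\|M_f(k)\|\le\tfrac54.
$$

Hence $p=3/4$ and $K=24$. Theorem 3 allows $\kappa<1/96$, whereas $\kappa_0\approx2.3\times10^{-7}$. If $b$ and $c$ change by at most $1/100$ per step, then $\|z(k)\|\le24\,(0.99)^k\|z(0)\|$ for all $z(0)\in\mathcal D$. When $b$ reaches both ends of its range, the entrywise supremum of the matrices has spectral radius $1/4+\sqrt3/2>1$. No constant stable majorant is then available.

**Example 2 (unbalanced flows).** Let $n=1$ and $q=32$. Take $\delta_1=\delta_1^w=1$, $\beta_{11}=\beta_{11}^w=1/2$, and $c_{j1}^w=1/100$ for all $j$. For $j\ge2$ take $\delta_j^w=\alpha_{j1}=1/2$. All other rates are zero. Assumption 1, condition (4) and the printed condition $c_{j1}^w\le\delta_j^ww_{\max}$ all hold, but (5) fails at $j=1$. With $^+$ denoting the next time step, the dynamics are

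$$
x^+=\tfrac12(1-x)(x+w_1),\qquad w_1^+=\tfrac{x}{100}+\tfrac12\sum_{j\ge2}w_j,\qquad w_j^+=\tfrac{x}{100}\quad(j\ge2).
$$

The positive vector $v=(1,\tfrac12,\tfrac1{50},\dots,\tfrac1{50})^\top$ satisfies $M_fv\le\tfrac34v$. Conditions i)–iii) of Theorem 3 therefore hold with $\alpha_1=3/4$ and $\kappa=0$.

Start from $x(0)=0$ and $w_j(0)=1$ for all $j$. Then $x(1)=1/2$, $w_1(1)=31/2$, $x(2)=4$ and $x(3)<-6$. For $k\ge2$,

$$
w_1(k)=\tfrac1{100}\big(x(k-1)+\tfrac{31}2x(k-2)\big),
$$

which is below $1$ as long as the earlier values of $x$ are at most $4$. In that case $x(k)<-6$ implies $x(k+1)\le\frac12(1-x(k)^2)<-6$. By induction, $x(k)<-6$ for every $k\ge3$. The trajectory leaves $\mathcal D$ and does not tend to zero, so the printed assumptions alone do not imply the theorem.

## 6. Conclusion

For nonnegative trajectories of the layered SIWS model under Assumption 1, the slow-variation criterion of Gracy et al. (2023) follows from the positivity of one resolvent and the resolvent identity. The argument also gives an explicit decay rate and, for $L\ge1$, a larger admissible speed of variation. Assumptions 2 and 3 supply the required nonnegativity, including for unbalanced resource flows. We leave open the best possible dependence of $\kappa$ on $1-\alpha_1$ for nonnegative matrices.

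## References

Ahn, H.J. and Hassibi, B. (2013). Global dynamics of epidemic spread over complex networks. *Proc. 52nd IEEE Conference on Decision and Control*, 4579–4585.

Cui, S., Liu, F., Jardón-Kojakhmetov, H., and Cao, M. (2022). Discrete-time layered-network epidemics model with time-varying transition rates and multiple resources. arXiv:2206.07425.

Desoer, C.A. (1970). Slowly varying discrete system $x_{i+1}=A_ix_i$. *Electronics Letters*, 6(11), 339–340.

Dung, H.P. and Ly, D.K. (2026). Minimizing cumulative infections in SIS epidemic models over networks via an edge deletion algorithm. arXiv:2606.30142.

Glück, J. and Mironchenko, A. (2021). Stability criteria for positive linear discrete-time systems. *Positivity*, 25. Numbering as in arXiv:2011.02251.

Gracy, S., Wang, Y., Paré, P.E., and Uribe, C.A. (2023). Multi-competitive virus spread over a time-varying networked SIS model with an infrastructure network. arXiv:2303.08859.

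Hethcote, H.W. (2000). The mathematics of infectious diseases. *SIAM Review*, 42(4), 599–653.

Hill, A.T. and Ilchmann, A. (2009). Exponential stability of time-varying linear systems. Preprint M 09/18, Technische Universität Ilmenau.

Kato, T. (1960). Estimation of iterated matrices, with application to the von Neumann condition. *Numerische Mathematik*, 2, 22–29.

Medina, R. and Gil', M.I. (2004). Accurate solution estimates for nonlinear nonautonomous vector difference equations. *Abstract and Applied Analysis*, 2004(7), 603–611.

Nowzari, C., Preciado, V.M., and Pappas, G.J. (2016). Analysis and control of epidemics: A survey of spreading processes on complex networks. *IEEE Control Systems Magazine*, 36(1), 26–46.

Paré, P.E., Gracy, S., Sandberg, H., and Johansson, K.H. (2020). Data-driven distributed mitigation strategies and analysis of mutating epidemic processes. arXiv:2008.07317.

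Rugh, W.J. (1996). *Linear System Theory*, 2nd edition. Prentice Hall.

Solo, V. (1994). On the stability of slowly time-varying linear systems. *Mathematics of Control, Signals, and Systems*, 7, 331–350.
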